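# Hardness of competitive equilibria of indivisible commodities, one unit or one direction beyond M♮-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murota and Tamura showed that the existence of a competitive equilibrium can be decided efficiently when utilities are quasilinear and M♮-concave. We show that this fails under either of two minimal relaxations, already for two consumers, one of whom remains M♮-concave.

In the first, all utilities are monotone, concave-extendible and gross substitutes, and the market has $n$ commodities of one unit and a single commodity of two units. In the second, the other utility is concave-extendible, has a domain that need not be a box, and uses a single exchange direction beyond those of M♮-concave functions. This direction may be any fixed vector on a fixed set of commodities, to which $n$ commodities of one unit are added.

In both cases the existence problem is NP-hard, and for infinitely many $n$ it requires $2^{n-o(n)}$ value queries and $2^{n/2-o(n)}$ bits of communication. In the first case, for integer-valued utilities, the market can be cleared in polynomial time up to one unit of the exceptional commodity.

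## 1 Introduction

This paper asks how far the efficient computation of equilibria with indivisible commodities extends beyond M♮-concavity. Murota and Tamura (2001) decide whether an equilibrium exists in an M♮-concave economy by solving an M-convex submodular flow problem and a shortest path problem. They also state a weaker hypothesis, here called (GS$_{\rm W}$), which is the gross substitutes condition of Kelso and Crawford (1982) with one price per commodity. The two hypotheses coincide for set functions. One might therefore expect the difficulty to grow gradually with the number of commodities that have several units. We show that one such commodity already forces a nearly exhaustive search.

In mathematical economics, the limits of the substitutes conditions have been studied mainly through existence. Gul and Stacchetti (1999) proved that gross substitutes set functions form a maximal domain for existence. Danilov, Koshevoy and Lang (2003) and Milgrom and Strulovici (2009) separated (GS$_{\rm W}$), known as weak or ordinary substitutes, from M♮-concavity, known as strong substitutes. Only the latter guarantees an equilibrium. Danilov, Koshevoy and Murota (2001) and Baldwin and Klemperer (2019) tied existence to the unimodularity of the directions in which demand changes. These results show that an equilibrium can be absent, but do not tell how hard it is to recognize its absence.

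On the algorithmic side, Paes Leme and Wong (2020) improved the running time for gross substitutes set functions, and Baldwin, Goldberg, Klemperer and Lock (2024) treated strong substitutes given by lists of bids. Efficient allocation is known to be hard for submodular utilities (Lehmann, Lehmann and Nisan, 2006, Nisan and Segal, 2006) and for utilities that only approximate gross substitutes (Roughgarden, Talgam-Cohen and Vondrák, 2017). The hard instances in those works violate the gross substitutes condition.

In discrete mathematics, oracle lower bounds obtained by hiding one base of a matroid go back to Lovász (1981) and Jensen and Korte (1982). Hörsch et al. (2024) used this method for common bases with a parity constraint. Doron-Arad, Kulik and Shachnai (2024) used the rows and columns of a grid to prove a lower bound of $2^{n-O(\sqrt n\log n)}$ for the intersection of three general matroids. Theirs is the closest earlier construction, and we borrow its grid. We show that the hardness survives when two of the three matroids are minors of one matroid with just two additional elements. A single consumer who satisfies (GS$_{\rm W}$) can then impose both of these matroids at once.

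We consider two classes of two-consumer exchange economies. Each has $n$ commodities of one unit and a bounded number of further commodities, and in each the second consumer is M♮-concave.

- **One additional unit.** There is one further commodity, and it has two units. Both utilities are finite on all sub-bundles of the supply, monotone, submodular and concave-extendible, and satisfy (GS$_{\rm W}$).
- **One additional direction.** An integer vector $d$ on the further commodities is fixed. It may be any nonzero vector that is not parallel to an exchange direction of M♮-concave functions. The first utility is concave-extendible, with a bounded domain that need not be a box, and its demand changes only along those directions and $d$.

For instance, $d=(2,-1)$ is a single two-for-one substitution, and $d=(1,1)$ is a single complementarity. For both classes we prove NP-hardness, an exponential communication bound, and a query bound that matches exhaustive search up to a lower-order term in the exponent. For the first class we also show that, with integer-valued utilities, the algorithm of Murota and Tamura can be extended to clear the market up to one unit of the further commodity.

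Section 2 describes the model. Section 3 collects facts on M♮-concavity and prepares the matroids. Section 4 contains the constructions and the main results, which are summarized in Theorem 4.9.

## 2 The Model

Let $K$ be a finite set of commodities, with $0\notin K$. We write $\chi_S$ for the characteristic vector of $S$, abbreviate $\chi_{\{i\}}$ to $\chi_i$, and let $\chi_0$ be the zero vector. Sets are identified with their characteristic vectors when convenient. We put $x(S)=\sum_{i\in S}x(i)$, $X+i=X\cup\{i\}$ and $X-i=X\setminus\{i\}$. The all-one vector is $\mathbf 1$, and logarithms are to base 2.

We use the model of Murota and Tamura (2001) without producers, so our lower bounds also apply to the model with producers. Each consumer $h$ in a finite set $H$ has sufficient money, and has preferences that are quasilinear in money. They are given by a utility function $U_h:\mathbf Z^K\to\mathbf R\cup\{-\infty\}$ whose effective domain $\operatorname{dom}U_h$ is nonempty and bounded. The demand set at a price vector $p$ is
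$$D_h(p)=\arg\max U_h[-p],\qquad\text{where } U_h[-p](x)=U_h(x)-\langle p,x\rangle .$$
For a total endowment $x^\circ$, an *equilibrium* consists of an allocation $(x_h\mid h\in H)$ and a price vector $p$ with
$$x_h\in D_h(p)\quad(h\in H),\qquad \sum_{h\in H}x_h=x^\circ,\qquad p\ge 0. \tag{1}$$

A *value query* returns $U_h(x)$ for given $h$ and $x$. A *demand query* returns, for given $h$ and $p\in\mathbf R^K$, the lexicographically smallest element of $D_h(p)$ with respect to a fixed ordering of $K$. In the *communication model*, each consumer knows only his or her own utility, and we count the bits exchanged. Randomized algorithms and protocols must be correct with probability at least $2/3$ on every instance, and their costs are measured in the worst case.

Following Milgrom and Strulovici (2009), we call $p^\circ\ge0$ a *pseudo-equilibrium price vector* if $x^\circ\in\sum_h\operatorname{conv}D_h(p^\circ)$. The next fact is known from their work, and we include its proof.

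**Lemma 2.1** *Let $p^\circ$ be a pseudo-equilibrium price vector. An allocation belongs to some equilibrium if and only if it satisfies (1) with $p=p^\circ$.*

*Proof.* Only necessity needs proof. Let $((x_h),p)$ be an equilibrium, and choose $y_h\in\operatorname{conv}D_h(p^\circ)$ with $\sum_h y_h=x^\circ$. The inequality
$$U_h[-p](x_h)\ \ge\ \max U_h[-p^\circ]+\langle p^\circ-p,y\rangle$$
holds for every $y\in D_h(p^\circ)$, and hence for $y=y_h$. Summing over $h$ gives $\sum_hU_h[-p^\circ](x_h)\ge\sum_h\max U_h[-p^\circ]$. Thus $x_h\in D_h(p^\circ)$ for every $h$. ∎

## 3 M♮-concavity and matroids

### 3.1 Definitions

Let $U:\mathbf Z^K\to\mathbf R\cup\{-\infty\}$ have a nonempty bounded effective domain. It is *M♮-concave* if, whenever $x,y\in\operatorname{dom}U$ and $x(i)>y(i)$, there is $j$, with $j=0$ or $x(j)<y(j)$, such that
$$U(x)+U(y)\le U(x-\chi_i+\chi_j)+U(y+\chi_i-\chi_j).$$
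It is *concave-extendible* if it is the restriction of a concave function $\mathbf R^K\to\mathbf R\cup\{-\infty\}$. The gross substitutes condition, denoted ($-$M♮-GS$_{\rm W}$) by Murota and Tamura (2001), is the following.

> (GS$_{\rm W}$) If $p\le q$ and $x\in\arg\max U[-p]$, then some $y\in\arg\max U[-q]$ satisfies $y(i)\ge x(i)$ for all $i$ with $p(i)=q(i)$.

As in Baldwin and Klemperer (2019), $U$ is *of type* $\mathcal D$, for a set $\mathcal D$ of vectors, if every edge of every polytope $\operatorname{conv}\arg\max U[-p]$ is parallel to a member of $\mathcal D$. Put
$$\mathcal R_K=\{\chi_i-\chi_j\mid i,j\in\{0\}\cup K,\ i\ne j\}.$$

**Theorem 3.1** (Fujishige and Yang, 2003, Murota, 2003; see also Shioura and Tamura, 2015)

(a) *$U$ is M♮-concave if and only if it is concave-extendible and of type $\mathcal R_K$.*

(b) *An M♮-concave function is submodular and satisfies (GS$_{\rm W}$). Conversely, (GS$_{\rm W}$) implies M♮-concavity if $\operatorname{dom}U=\{0,1\}^K$.*

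(c) *Matroid rank functions and univariate concave functions are M♮-concave. M♮-concavity is preserved by multiplying by a positive constant, adding an affine function, maximizing over a variable, and adding two functions of disjoint sets of variables.*

We use the algorithm of Murota and Tamura only in the following special case.

**Theorem 3.2** (Gul and Stacchetti, 1999, Murota and Tamura, 2001) *Suppose that $x^\circ=\mathbf 1$ and that every $U_h$ is monotone nondecreasing and M♮-concave with domain $\{0,1\}^K$. Then an equilibrium exists. If the utilities are integers of absolute value at most $C$, one can be computed from value queries in time polynomial in $|H|$, $|K|$ and $\log C$.*

### 3.2 Matroids with two distinguished elements

We refer to Oxley (2011) for matroid terminology. Two sets of equal size are *adjacent* if their symmetric difference has two elements. A family is *stable* if no two of its members are adjacent. The following operation is the inverse of the standard relaxation of circuit-hyperplanes.

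**Lemma 3.3** *Consider a matroid on $S$ with rank function $\rho$ and rank $s$, where $0<s<|S|$. Let $\mathcal W$ be a stable family of bases such that every set adjacent to a member of $\mathcal W$ is a base. Lowering $\rho$ by one on the members of $\mathcal W$ gives the rank function of a matroid, whose bases are the original bases outside $\mathcal W$.*

*Proof.* Let $\rho'$ be the new function. Deleting an element from a member of $\mathcal W$ gives rank $s-1$, and adding one gives rank $s$. Hence $\rho'(\emptyset)=0$ and all increments of $\rho'$ are 0 or 1. The inequality
$$\rho'(T+i)+\rho'(T+j)\ge\rho'(T)+\rho'(T+i+j)\qquad(i,j\notin T,\ i\ne j)$$
is inherited from $\rho$ unless $T+i$ or $T+j$ lies in $\mathcal W$. In that case the other is a base outside $\mathcal W$, and both sides equal $2s-1$. ∎

Let $E$ be a set of $n$ elements, and let $N$ be a matroid of rank $r+1$ on $E\cup\{a,b\}$. Define
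$$\Lambda(N)=\{X\subseteq E\mid X+a\text{ and }X+b\text{ are both bases of }N\}.$$
An arbitrary stable family can be removed from the bases of an arbitrary matroid in this way.

**Lemma 3.4** *Let $M_0$ be a matroid of rank $r\ge1$ on $E$. To each stable family $\mathcal F$ of bases of $M_0$ one can assign a matroid $N(\mathcal F)$ of rank $r+1$ on $E\cup\{a,b\}$ with the following properties.*

(a) *$\Lambda(N(\mathcal F))$ consists of the bases of $M_0$ outside $\mathcal F$.*

(b) *The rank function of $N(\mathcal F)$ is that of $N(\emptyset)$, lowered by one on the sets $X+b$ with $X\in\mathcal F$.*

(c) *If $X'\subseteq E$ is adjacent to a base of $M_0$ and $X'\notin\mathcal F$, then $X'+b$ is a base of $N(\mathcal F)$.*

*Proof.* Let $\mu_0$ be the rank function of $M_0$. Obtain $N(\emptyset)$ by a free coextension by $a$, followed by a free extension by $b$. For $X\subseteq E$ and $Y\subseteq E+a$, its rank function satisfies
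$$\rho(X)=\min\{|X|,\mu_0(X)+1\},\quad \rho(X+a)=\mu_0(X)+1,\quad \rho(Y+b)=\min\{\rho(Y)+1,\,r+1\}.$$
Thus $X+a$ is a base exactly when $X$ is a base of $M_0$. For such an $X$, the set $X+b$ is also a base, and the sets adjacent to it are
$$X+a,\qquad X+j,\qquad X-i+a+b,\qquad X-i+j+b\qquad(i\in X,\ j\in E\setminus X).$$
Each has rank $r+1$ by the formulas. Applying Lemma 3.3 to $\mathcal W=\{X+b\mid X\in\mathcal F\}$ gives $N(\mathcal F)$ with all three properties. ∎

Now let $M$ be a matroid of rank $n-r$ on $E$. A *solution* of the pair $(N,M)$ is a set $X\in\Lambda(N)$ such that $E\setminus X$ is a base of $M$. We call the pair *balanced* if it has a fractional solution, that is,
$$\chi_E\in\operatorname{conv}\{\chi_X\mid X\in\Lambda(N)\}+\operatorname{conv}\{\chi_Y\mid Y\text{ is a base of }M\}.$$

## 4 Complexity of equilibria

We first turn a balanced pair into an economy, in two ways, so that its solutions become the equilibrium allocations. We then give three hard families of balanced pairs. Finally we describe the algorithm that clears the market up to one unit.

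### 4.1 Two economies

Fix a balanced pair $(N,M)$, with rank functions $\rho$ and $\mu$. Both economies have consumers $H=\{1,2\}$ and commodities $K=E\cup K_0$. A bundle is written $(X,w)$, with $X\subseteq E$ and $w\in\mathbf Z^{K_0}$. The set $K_0$ and a positive integer $c$ are specified below. Put $z=c\mathbf 1\in\mathbf Z^{K_0}$ and $x^\circ=(E,2z)$. The second consumer has the utility
$$U_2(X,w)=3\mu(X)+2\sum_{k\in K_0}\min\{w(k),c\}$$
on the integer box $[0,x^\circ]$. It is monotone, and it is M♮-concave by Theorem 3.1(c). Let $p^\circ$ be the price vector equal to 2 on $E$ and 1 on $K_0$.

**Lemma 4.1** *Suppose that the first consumer satisfies*
$$(X,z)\in D_1(p^\circ)\iff X\in\Lambda(N)\qquad(X\subseteq E,\ |X|=r). \tag{2}$$
*Then $p^\circ$ is a pseudo-equilibrium price vector, and the equilibrium allocations are exactly the pairs $((X,z),(E\setminus X,z))$ in which $X$ is a solution of $(N,M)$.*

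*Proof.* The expression $3\mu(Y)-2|Y|=\mu(Y)-2(|Y|-\mu(Y))$ is maximized exactly by the bases of $M$. Hence $D_2(p^\circ)=\{(Y,z)\mid Y\text{ is a base of }M\}$. The first assertion now follows from (2) and balancedness, and the second from Lemma 2.1. ∎

**Economy I (one additional unit).** Let $K_0=\{*\}$ and $c=1$, so that the commodity $*$ has two units. Define
$$g(Y)=\rho(Y)+\rho(Y+b)-1\qquad(Y\subseteq E+a),$$
$$U_1(X,t)=(2-t)\,g(X)+t\,g(X+a)\qquad(X\subseteq E,\ t\in\{0,1,2\}).$$
One may think of a firm that operates for two periods and earns $g$ in each. The commodities in $E$ serve in both periods, whereas a unit of $*$ provides the input $a$ for one period.

**Lemma 4.2** *In Economy I, both utilities take integer values between $0$ and $4n+2$ on $[0,x^\circ]$. They are monotone nondecreasing, submodular and concave-extendible, and satisfy (GS$_{\rm W}$). Moreover, (2) holds.*

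*Proof.* For $U_2$ the assertions follow from its definition and Theorem 3.1. Since $\Lambda(N)\neq\emptyset$, the element $b$ is not a loop. Thus $g$ is monotone and $0\le g\le2r+1$, which gives the monotonicity and the range of $U_1$. As $\rho(Y+b)-\rho(Y)\in\{0,1\}$, we have
$$g(Y)+1=\max\{2\rho(Y),\ 2\rho(Y+b)-1\}.$$
So $g$ is M♮-concave by Theorem 3.1(c), and in particular submodular. It follows that $U_1(\cdot,t)$ is submodular for each $t$, and that $U_1(X,t+1)-U_1(X,t)=g(X+a)-g(X)$ is nonincreasing in $X$. Hence $U_1$ is submodular.

For $p\in\mathbf R^K$, put $p'(i)=p(i)/2$ for $i\in E$ and $p'(a)=p(*)$, and let $G(p)=\arg\max g[-p']$. The identity
$$U_1[-p](X,t)=(2-t)\,g[-p'](X)+t\,g[-p'](X+a)$$
shows that
$$\begin{aligned}(X,0)\in D_1(p)&\iff X\in G(p),\\ (X,2)\in D_1(p)&\iff X+a\in G(p),\\ (X,1)\in D_1(p)&\iff X\in G(p)\text{ and }X+a\in G(p).\end{aligned}\tag{3}$$

To verify (GS$_{\rm W}$), let $(X,t)\in D_1(p)$ and $q\ge p$. Put $Y=X$ if $t=0$, and $Y=X+a$ otherwise. Then $Y\in G(p)$. By (GS$_{\rm W}$) for $g$, some $Y'\in G(q)$ contains every element of $Y$ whose price is unchanged. The bundle $(Y'\cap E,\ 2|Y'\cap\{a\}|)$ is as required.

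Next, given $X$, take $p(*)=g(X+a)-g(X)$, with $p(i)$ sufficiently negative on $X$ and sufficiently positive on $E\setminus X$. Then $(X,0)$, $(X,1)$ and $(X,2)$ are all demanded. Thus $U_1$ has a supporting affine function at every integer point of the box. The minimum of these functions, restricted to the real box, is a concave extension of $U_1$.

Finally, for $p=p^\circ$ we have $p'=\mathbf 1$ and
$$g(Y)-|Y|=(\rho(Y)-|Y|)+(\rho(Y+b)-1)\le r,$$
with equality exactly when $Y$ is independent and $Y+b$ is spanning. Equality therefore holds for both $X$ and $X+a$ exactly when $X+a$ is independent and $X+b$ is spanning. These two sets have the same size, so this means $X\in\Lambda(N)$. Since $\Lambda(N)\ne\emptyset$, the maximum is $r$, and (3) gives (2). ∎

**Economy II (one additional direction).** Fix any finite set $K_0$ and any nonzero $d\in\mathbf Z^{K_0}$ that is not parallel to a member of $\mathcal R_{K_0}$. Extend $d$ by zeros to $K$, and put $c=1+\max_k|d(k)|$.

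We work temporarily in $\mathbf R^{\{0\}\cup K}$, where characteristic vectors are denoted by $e_S$ and $e_i$. Let $\hat d=(-d(K),d)$, and let $P$ and $Q$ be the sets on which $\hat d$ is positive and negative, respectively. Both are nonempty, and by the choice of $d$ they are not both singletons. Replacing $d$ by $-d$ if necessary, we assume $|Q|\ge2$.

Let $N'$ be the matroid on $E\cup Q$ obtained from $N$ by letting one element of $Q$ play the role of $a$ and making the others parallel copies of $b$. Define
$$\hat B=\{e_W-e_i\mid W\text{ is a base of }N',\ i\in P\},\qquad \hat\Pi=\operatorname{conv}\hat B+\{\lambda\hat d\mid0\le\lambda\le1\}.$$
Let $\Pi\subseteq\mathbf R^K$ be obtained from $\hat\Pi$ by deleting the coordinate $0$ and adding $z$ to the coordinates in $K_0$. All points of $\Pi$ lie between $0$ and $x^\circ$. The first consumer has the utility
$$U_1(x)=\begin{cases}\langle p^\circ,x\rangle&\text{if }x\in\Pi\cap\mathbf Z^K,\\ -\infty&\text{otherwise.}\end{cases}$$

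**Lemma 4.3** *In Economy II, $U_1$ is concave-extendible and of type $\mathcal R_K\cup\{d\}$, and (2) holds. The value $U_1(X,w)$ depends on $N'$ only through its bases $W$ with $W\cap E=X$.*

*Proof.* Concave-extendibility is immediate from the definition. The polytope $\operatorname{conv}\hat B$ is the product of a matroid base polytope and a reflected simplex, so its edges are parallel to vectors $e_i-e_j$. Every edge of a Minkowski sum is parallel to an edge of a summand. All points of $\hat\Pi$ have coordinate sum $r$, so deleting the coordinate $0$ is injective on its affine hull. Hence $\Pi$ is an integral polytope whose edges are parallel to members of $\mathcal R_K\cup\{d\}$. Each $\operatorname{conv}D_1(p)$ is a face of $\Pi$, which proves the assertion on the type.

A convex combination of vectors of $\hat B$ has $E$-part $\chi_X$ only if every vector used has $E$-part $\chi_X$. This proves the last assertion.

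To prove (2), let $|X|=r$ and $\kappa=\hat d(P)=-\hat d(Q)$. Since $D_1(p^\circ)=\Pi\cap\mathbf Z^K$, we have $(X,z)\in D_1(p^\circ)$ if and only if $e_X\in\hat\Pi$.

Suppose that $e_X=\beta+\lambda\hat d$ with $\beta\in\operatorname{conv}\hat B$. Since $\beta(P)=-1$, we get $\lambda=1/\kappa$, and so $\beta(j)=|\hat d(j)|/\kappa>0$ for every $j\in Q$. Every base used in $\beta$ has the form $X+j$ with $j\in Q$. Therefore all these sets are bases of $N'$. Since $|Q|\ge2$, this means $X\in\Lambda(N)$.

Conversely, if $X\in\Lambda(N)$, then
$$e_X=\sum_{i\in P}\sum_{j\in Q}\frac{\hat d(i)\,|\hat d(j)|}{\kappa^2}\,(e_{X+j}-e_i)+\frac1\kappa\hat d\ \in\ \hat\Pi. \qquad ∎$$

### 4.2 Lower bounds

Each of the next three theorems holds for Economy I, and for Economy II with any fixed $d$ as above. In all instances, $p^\circ$ is known in advance to be an equilibrium price vector whenever an equilibrium exists.

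**Theorem 4.4** *Let $n$ be the square of a positive even integer. A randomized algorithm that decides whether an equilibrium exists needs at least $\frac13\,2^{\,n-2\sqrt n\log n}$ value and demand queries.*

*Proof.* Let $n=4l^2$ and $r=n/2$, and let $E$ be the set of cells of a $2l\times2l$ grid. The bases of $M_0$ are the sets with $l$ cells in each column, and the bases of $M$ are the sets with $l$ cells in each row. Let $\mathcal C$ be the family of common bases. It is stable, because moving one cell changes a row sum or a column sum.

Among the $l\times l$ zero-one matrices, at least $2^{l^2}/(l+1)^{2l}$ share the same row sums and the same column sums. For any $A_1,\dots,A_4$ in this class, with $J$ the all-one matrix,
$$\begin{pmatrix}A_1&J-A_2\\ J-A_3&A_4\end{pmatrix}$$
represents a member of $\mathcal C$. Since $l+1\le\sqrt n$, we obtain
$$|\mathcal C|\ge2^n(l+1)^{-8l}\ge2^{\,n-2\sqrt n\log n}. \tag{4}$$

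Using Lemma 3.4, put $N=N(\mathcal C)$, and put $N^X=N(\mathcal C\setminus\{X\})$ for $X\in\mathcal C$. The bases of $M$ are closed under complementation. Hence $(N,M)$ has no solution, whereas $(N^X,M)$ has the unique solution $X$. All these pairs are balanced: the upper and lower halves of the grid belong to $\Lambda(N)\subseteq\Lambda(N^X)$, and the left and right halves are bases of $M$.

Let $U$ and $U^X$ be the utilities of the first consumer for $N$ and $N^X$. We claim the following.

(i) $U^X\ge U$, and $U^X(x)>U(x)$ only if the $E$-part of $x$ is $X$.

(ii) If $U^X(x)>U(x)$ and $x$ is a vertex of $\operatorname{conv}\arg\max U^X[-p]$ for some $p$, then $U^X(x-\chi_i+\chi_j)=U^X(x)$ for all $i\in X$ and $j\in E\setminus X$.

By Lemma 3.4, the two rank functions differ only at $X+b$, and each $X-i+j+b$ is a base of $N^X$.

In Economy I, the function $g$ therefore increases only at $X$, so the utility increases only at $(X,0)$ and $(X,1)$. The latter bundle is never a vertex, by (3). For $N^X$ we have $g(X)=g(X-i+j)=2r$. This gives (i) and (ii).

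In Economy II, the polytope $\Pi$ can only grow, so (i) follows from Lemma 4.3. A point $x$ as in (ii) is a vertex of the new polytope and lies outside the old one. It therefore comes from a point $e_W-e_k+\lambda\hat d$, where $k\in P$, $\lambda\in\{0,1\}$, and $W$ consists of $X$ and a copy of $b$. Since $W-i+j$ is also a base and $p^\circ(i)=p^\circ(j)$, we get (ii).

We next show that a fixed query distinguishes $U^X$ from $U$ for at most one $X$. For a value query this is (i). Consider a demand query at $p$ whose answers differ, and let $x$ be the answer for $U^X$. If $U^X(x)=U(x)$, then
$$x\in\arg\max U[-p]\subseteq\arg\max U^X[-p],$$
and $x$ would also be the answer for $U$. Thus $U^X(x)>U(x)$. Being lexicographically smallest, $x$ is a vertex, so (ii) applies. For all $i\in X$ and $j\in E\setminus X$, it follows that either $p(i)<p(j)$, or $p(i)=p(j)$ and $j$ precedes $i$ in the fixed ordering. Hence $X$ consists of the first $r$ elements of $E$ in a linear order determined by $p$.

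Queries to the second consumer distinguish nothing. Suppose that an algorithm makes at most $T$ queries. For each outcome of its random choices, its run on $U^X$ equals its run on $U$ for all but at most $T$ sets $X$. Its acceptance probability, averaged over $X\in\mathcal C$, thus exceeds that on $U$ by at most $T/|\mathcal C|$. By Lemma 4.1, correctness requires $T/|\mathcal C|\ge1/3$, and (4) completes the proof. ∎

Since $O(2^n)$ value queries reveal both utilities completely, the exponent is optimal up to its lower-order term. The next bound does not depend on the kind of query or on a tie-breaking rule.

**Theorem 4.5** *Let $n\ge8$ be a multiple of 4. A randomized protocol that decides whether an equilibrium exists needs $\Omega(2^{n/2}/n^{3/2})$ bits. So does a nondeterministic protocol that certifies that no equilibrium exists.*

*Proof.* Let $r=n/2$, $E_1=\{1,\dots,r\}$, $E_2=\{1',\dots,r'\}$ and $E=E_1\cup E_2$. The bases of $M_0$ are the sets containing exactly one element of each pair $\{i,i'\}$. For $Z\subseteq E_1$ with $|Z|=r/2$, let $Z'$ be its copy in $E_2$ and put $X_Z=(E_1\setminus Z)\cup Z'$. The sets $X_Z$ form a stable family $\mathcal C$ of bases of $M_0$.

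As in Graham and Sloane (1980), classify the sets $Z$ by the sum of their elements modulo $r$, and let $\Gamma$ be a largest class. Then $\Gamma$ is stable and
$$|\Gamma|\ge\frac1r\binom r{r/2}=\Omega(2^{n/2}/n^{3/2}).$$

Give the first consumer a family $\mathcal A\subseteq\Gamma$ and the second a family $\mathcal B\subseteq\Gamma$. Put $N=N(\mathcal C\setminus\{X_Z\mid Z\in\mathcal A\})$. Let $M$ be the direct sum of two matroids of rank $r/2$:

- the uniform matroid on $E_1$ with the bases in $\Gamma\setminus\mathcal B$ removed, which is a matroid by Lemma 3.3;
- the uniform matroid on $E_2$.

Then $U_1$ depends only on $\mathcal A$, and $U_2$ only on $\mathcal B$.

To check balancedness, take three mutually adjacent subsets of $E_1$ of size $r/2$, which is possible since $r\ge4$. At most one of them lies in $\Gamma$, and at most one has its complement in $\Gamma$. So there is $Z$ with $Z\notin\Gamma$ and $E_1\setminus Z\notin\Gamma$. Both $Z\cup Z'$ and its complement are bases of $M$. Also $E_1,E_2\in\Lambda(N)$. Hence the pair is balanced.

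A solution is a base of $M_0$ with $r/2$ elements in $E_1$, so it has the form $X_Z$. Such a set is a solution exactly when $Z\in\mathcal A\cap\mathcal B$. By Lemma 4.1, no equilibrium exists if and only if $\mathcal A$ and $\mathcal B$ are disjoint. Disjointness of subsets of $\Gamma$ has randomized communication complexity $\Omega(|\Gamma|)$ (Kalyanasundaram and Schnitger, 1992) and nondeterministic communication complexity $\Omega(|\Gamma|)$ (see Kushilevitz and Nisan, 1997). ∎

The hardness does not depend on utilities with long descriptions. The next reduction resembles that of Gabow, Maheshwari and Osterweil (1976) for paths avoiding forbidden pairs.

**Theorem 4.6** *Deciding whether an equilibrium exists is NP-hard when $N$ and $M$ are transversal matroids given by bipartite graphs.*

*Proof.* For such matroids both utilities can be evaluated in polynomial time. In Economy II this follows from the last assertion of Lemma 4.3, since $d$ is fixed.

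Take a 3-SAT formula with variables $v_1,\dots,v_k$ and $m$ clauses, each having exactly three occurrences of literals. Construct a graph $(V,E)$ as follows. Start with vertices $w_0,\dots,w_k$. For each literal $\ell\in\{v_i,\neg v_i\}$, join $w_{i-1}$ to $w_i$ by a path $R(\ell)$ with new interior vertices. This path has one edge for each occurrence of $\ell$, and one further edge. Add a loop at every vertex. Let $T_1,\dots,T_m$ be the disjoint triples of edges corresponding to the clauses, and put $r=|V|-1$.

Regard $a$ and $b$ as additional loops at $w_0$ and $w_k$, respectively. A set is independent in $N$ if its edges can be assigned to distinct incident vertices. This is a transversal matroid of rank $r+1$.

Every $X\in\Lambda(N)$ contains a path from $w_0$ to $w_k$. Indeed, let $S$ be the vertex set of the component of $(V,X)$ containing $w_0$. Since $X+a$ is a base, $X$ has $|S|-1$ edges in this component. Since $X+b$ is a base, it has $|S|$ edges there. Thus $w_k\in S$.

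Conversely, for a path $R$ from $w_0$ to $w_k$, let $X(R)$ consist of $R$ and the loops at the vertices off $R$. Assigning each edge of $R$ to its later end shows that $X(R)+a$ is a base. Assigning each to its earlier end shows that $X(R)+b$ is a base. Hence $X(R)\in\Lambda(N)$.

Let $M$ be the transversal matroid of the family consisting of $T_1,\dots,T_m$ and $n-r-m$ copies of $E$. This number is nonnegative because $n\ge3m+r+1$. The bases of $M$ are the sets of size $n-r$ that meet every $T_j$.

A path from $w_0$ to $w_k$ consists of one $R(\ell)$ for each variable. Associate with it the assignment that makes these literals false. This assignment satisfies the formula exactly when the path contains no $T_j$ entirely. It follows that $(N,M)$ has a solution if and only if the formula is satisfiable.

It remains to check balancedness. Let $R^+$ and $R^-$ be the paths through all positive and all negative literals, and put $y=\chi_E-\frac12(\chi_{X(R^+)}+\chi_{X(R^-)})$. Then $y(T_j)=3/2$, so $y$ satisfies
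$$0\le y\le\mathbf 1,\qquad y(E)=n-r,\qquad y(T_j)\ge1\quad(j=1,\dots,m).$$
This system is defined by a laminar family and is therefore totally unimodular. Its integer solutions are the bases of $M$, so $y$ lies in their convex hull. Lemma 4.1 now completes the proof. ∎

In Economy I, the function $g$ arising in this proof is an ordinary assignment valuation. The firm has one job for each vertex, and an edge can fill the job at either of its ends. The job at $w_k$ is worth 1, and every other job is worth 2.

### 4.3 Clearing the market up to one unit

We finally show that, with one commodity of two units, the difficulty lies entirely in exact market clearing. Bounds on the imbalance in more general economies are given by Milgrom and Strulovici (2009) and Nguyen and Vohra (2024). Here we confine it to the exceptional commodity, using Theorem 3.2 as a subroutine.

Let $K=E\cup\{*\}$, $x^\circ=(E,2)$ and $H=\{1,\dots,m\}$. Assume that every $U_h$ has domain $[0,x^\circ]$, is monotone nondecreasing and satisfies (GS$_{\rm W}$).

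A *plan* is a tuple $s=((X_h,t_h)\mid h\in H)$ in which the sets $X_h$ partition $E$ and $t\in\{0,1,2\}^H$ is unrestricted. Put $W(s)=\sum_hU_h(X_h,t_h)$ and $\sigma(s)=t(H)$. For $\lambda\in\mathbf R^H$, let $F(\lambda)$ be the maximum of $W(s)-\langle\lambda,t\rangle$ over all plans, and let $S(\lambda)$ be the set of plans attaining it.

**Lemma 4.7**

(a) *For each $\lambda$ there is $\pi\in\mathbf R^E$ with $\pi\ge0$ such that every plan in $S(\lambda)$ satisfies $(X_h,t_h)\in D_h(\pi,\lambda_h)$ for all $h$. For integer-valued utilities and rational $\lambda$, such a $\pi$ and a member of $S(\lambda)$ can be computed in polynomial time.*

(b) *If the vectors $t$ of the plans in $S(\lambda)$ are collinear, then the values of $\sigma$ on $S(\lambda)$ differ by at most 2.*

*Proof.* (a) The set functions $X\mapsto\max_{\tau}\{U_h(X,\tau)-\lambda_h\tau\}$ are monotone and inherit (GS$_{\rm W}$). They are M♮-concave by Theorem 3.1(b). Theorem 3.2 gives an equilibrium for them, with price vector $\pi$, and for rational data it gives an algorithm after clearing denominators.

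Put $V_h(p)=\max U_h[-p]$. For every plan and every $\pi'\in\mathbf R^E$,
$$W(s)-\langle\lambda,t\rangle\le\pi'(E)+\sum_hV_h(\pi',\lambda_h),$$
with equality exactly when $(X_h,t_h)\in D_h(\pi',\lambda_h)$ for all $h$. The equilibrium, completed by maximizing choices of $t_h$, attains equality at $\pi'=\pi$. This proves (a), and also
$$F(\lambda)=\min_{\pi'}\Big\{\pi'(E)+\sum_hV_h(\pi',\lambda_h)\Big\}. \tag{5}$$

(b) The left derivative of $V_h$ with respect to $p(i)$ is $-\max\{x(i)\mid x\in D_h(p)\}$. By (GS$_{\rm W}$) it is nonincreasing in every other price, so $V_h$ is submodular. Minimizing over some of the variables preserves submodularity (Topkis, 1978). Hence $F$ is submodular by (5).

Let $t$ and $t'$ be the extreme vectors occurring in $S(\lambda)$, and put $\delta=t-t'$. For $u$ near zero, $F(\lambda+u)$ is an affine function plus $f(u)=\max\{0,\langle\delta,u\rangle\}$. Suppose that $\delta_i,\delta_j>0$ for some $i\ne j$. For $u=\eta(\chi_i/\delta_i-\chi_j/\delta_j)$ with small $\eta>0$, we then have
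$$f(u)+f(0)=0<\eta=f(u\vee0)+f(u\wedge0),$$
where $\vee$ and $\wedge$ denote the componentwise maximum and minimum. This contradicts submodularity. Thus $\delta$ has at most one positive component and, by symmetry, at most one negative component. Since each $|\delta_h|\le2$, we get $|\delta(H)|\le2$. ∎

**Theorem 4.8** *Under the assumptions of this subsection, suppose that the utilities are integers of absolute value at most $C$. From value queries, in time polynomial in $m$, $n$ and $\log C$, one can compute a pseudo-equilibrium price vector $p$ and bundles $x_h\in D_h(p)$ with*
$$\sum_hx_h-x^\circ\in\{0,\ \chi_*,\ -\chi_*\}.$$

*Proof.* For $m=1$, take $p=0$ and $x_1=x^\circ$. Assume $m\ge2$.

We first describe a line search. Given a rational $\lambda$, it finds $\theta$ and plans $s^-,s^+\in S(\lambda+\theta\mathbf 1)$ such that
$$\sigma(s^-)<2<\sigma(s^+),\qquad\text{or}\qquad s^-=s^+\text{ and }\sigma(s^-)=2. \tag{6}$$
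Start with optimal plans $s^-$ and $s^+$ for $\theta=\Theta$ and $\theta=-\Theta$, where $\Theta=2C+1+\max_h|\lambda_h|$. They have $\sigma=0$ and $\sigma=2m$. Choose the $\theta$ at which the two current plans have equal objective value, and compute $s\in S(\lambda+\theta\mathbf 1)$ by Lemma 4.7(a).

If $s$ is no better than the current plans, stop. Otherwise $\sigma(s^-)<\sigma(s)<\sigma(s^+)$, because $s^-$ is optimal at a parameter at least $\theta$ and $s^+$ at a parameter at most $\theta$. If $\sigma(s)=2$, return $s$ as both plans. If not, let $s$ replace the current plan on the same side of 2, and repeat. The search ends within $2m$ rounds.

Apply the search with $\lambda=0$, and call the resulting parameter $\theta^*$. It is rational with denominator at most $2m$. It is nonnegative, since at a negative parameter monotonicity forces $\sigma=2m>2$. Take $\pi$ from Lemma 4.7(a) for $\theta^*\mathbf 1$, and put $p=(\pi,\theta^*)$. By (6), a convex combination of the two plans has mean $\sigma$ equal to 2. Hence $p$ is a pseudo-equilibrium price vector.

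Now put $\gamma_h=(8m+1)^h$ and $\varepsilon=1/(9m^2\gamma(H))$. Apply the search again with $\lambda=\varepsilon\gamma$, obtaining $\theta$, $s^-$ and $s^+$.

We claim that $s^-,s^+\in S(\theta^*\mathbf 1)$. Let $\varphi(s)=W(s)-\theta^*\sigma(s)$, with maximum $\varphi^*$. For each of the two searches, form the convex combination of its plans that has mean $\sigma$ equal to 2. The plans of the second search are optimal for $\varepsilon\gamma+\theta\mathbf 1$. Comparing the two combinations therefore shows that the mean of $\varphi$ in the second is at least $\varphi^*-2\varepsilon\gamma(H)$. Each of its plans has weight at least $1/(2m)$, and so
$$\varphi^*-\varphi(s^\pm)\le4m\varepsilon\gamma(H)<\frac1{2m}.$$
Distinct values of $\varphi$ differ by at least $1/(2m)$. This proves the claim, and by Lemma 4.7(a) both plans consist of bundles demanded at $p$.

Finally, suppose that $S(\varepsilon\gamma+\theta\mathbf 1)$ contains plans with affinely independent vectors $t$, $t+u$ and $t+v$. Put $w=v(H)u-u(H)v$, unless $u(H)=v(H)=0$, in which case put $w=u$. Then $w$ is a nonzero integer vector with $w(H)=0$ and $|w_h|\le8m$. The three plans have equal objective value and $W$ is integer-valued, so $\varepsilon\langle\gamma,w\rangle$ is an integer. But the choice of $\gamma$ gives $\langle\gamma,w\rangle\ne0$, while $|\varepsilon\langle\gamma,w\rangle|\le8m\varepsilon\gamma(H)<1$. This is a contradiction.

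Lemma 4.7(b) now gives $\sigma(s^+)-\sigma(s^-)\le2$. By (6), the plan $s^-$ has $|\sigma(s^-)-2|\le1$, and its bundles are as required. All numbers used have polynomial bit length. ∎

Combining Lemmas 4.2 and 4.3 with Theorems 4.4, 4.5, 4.6 and 4.8, we reach the following conclusion.

**Theorem 4.9** *Consider exchange economies with two consumers, the second of whom is M♮-concave, and with $n$ commodities of one unit, in either of the following classes.*

(I) *There is one further commodity, with two units. Both utilities have domain $[0,x^\circ]$, take integer values between $0$ and $4n+2$, are monotone nondecreasing, submodular and concave-extendible, and satisfy (GS$_{\rm W}$).*

(II) *There is a fixed set $K_0$ of further commodities, and a fixed nonzero $d\in\mathbf Z^{K_0}$ not parallel to a member of $\mathcal R_{K_0}$. Their supplies depend only on $d$. The first utility is concave-extendible and of type $\mathcal R_K\cup\{d\}$, with domain contained in $[0,x^\circ]$.*

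*In each class, deciding whether an equilibrium exists is NP-hard. Even with randomization, it requires $2^{\,n-O(\sqrt n\log n)}$ value and (lexicographic) demand queries when $n$ is an even square, and $\Omega(2^{n/2}/n^{3/2})$ bits of communication when $n\ge8$ is a multiple of 4. In class (I), one can compute in polynomial time nonnegative prices and demanded bundles that clear the market up to one unit of the further commodity.*
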